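# A Global Markov Property for the Symmetries of Gaussian Graphical Models for Paired Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coloured graph for paired data shows which concentrations are equal to their twins. We ask which variances, covariances and correlations, given an arbitrary set of variables, are then also equal to their twins. We give a sound and complete answer in terms of ordinary graph separation. Besides the evident cases, exactly two configurations produce such an equality, and neither requires a symmetry of the coloured graph. As consequences, we obtain all linear relations among the covariances of these models, and determine which colour classes survive standardization and marginalization over twin pairs. We also prove that twin colourings never add a rank constraint on submatrices of the covariance matrix to those of the uncoloured graph.

## 1. Introduction

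A Gaussian graphical model (GGM) is specified by zeros in the concentration matrix, each of which concerns two variables given all the others. Much of its usefulness comes from the global Markov property, which reads from the graph the independencies that hold given any set of variables (Lauritzen, 1996).

In paired data, every variable has a homologous, or twin, variable. The RCON models for paired data (pdRCON models) of Roverato and Nguyen (2022, 2024) allow a concentration to be equal to its twin, as well as to be zero. These equalities are the main object of the analysis, and they too are statements given all the other variables. An analyst will also want to compare twin correlations, to adjust for only some variables, or to discard others. This calls for a rule that does for equalities what the global Markov property does for zeros.

We provide such a rule, for every pdRCON model and every conditioning set. One might guess that a non-zero covariance equals its twin only when no asymmetric part of the graph can be reached from the variables concerned. This is correct for variances and for entire conditional distributions. For covariances it has two families of exceptions, and our main result is that there are no others.

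Section 2 fixes the notation and Section 3 states the problem, which Section 4 places in the literature. The separation criterion is in Section 5 and rank constraints are in Section 6. Section 7 treats marginalization and standardization, and Section 8 concludes. All proofs are collected in the Appendix.

## 2. Background and Notation

### 2.1 Graphs and Separation

Let $G=(V,E)$ be an undirected graph. We write $G_C$ for the subgraph induced by $C$, and $G-K$ for $G_{V\setminus K}$. A component is identified with its vertex set. A set $S$ *separates* $A$ from $B$ if every path from $A$ to $B$ meets $S$. The three sets may overlap, a single vertex counts as a path, and a path may meet $S$ at an endpoint.

### 2.2 RCON Models for Paired Data

Let $\tau$ be an involution of $V$ without fixed points, and write $u'=\tau(u)$ for the *twin* of $u$. The prime extends to edges, sets and subgraphs. A *coloured graph for paired data* (pdCG) is a graph $G$ whose vertices and edges are partitioned into colour classes. Each class is either *atomic*, with one element, or *twin-pairing*, with two distinct twin elements.

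Let $\mathcal L$ be the space of symmetric matrices $\Theta=(\theta_{uv})$ that vanish on missing edges and are constant on colour classes, where the vertex $u$ stands for $\theta_{uu}$. The pdRCON model consists of the laws $Y_V\sim N(0,\Sigma)$ with $\Sigma^{-1}=\Theta\in\mathcal L$ positive definite. We write $f\equiv g$ if $f=g$ throughout the model.

The covariance and correlation of $Y_i$ and $Y_j$ given $Y_K$ are $\sigma_{ij\cdot K}$ and $\rho_{ij\cdot K}$. If $C$ is the component of $i$ in $G-K$ and $\Theta_C$ is the corresponding principal submatrix, then $\sigma_{ij\cdot K}=(\Theta_C^{-1})_{ij}$ for $j\in C$, and $\sigma_{ij\cdot K}=0$ otherwise.

### 2.3 Perron Vectors

Let $\mathcal L^-$ be the set of matrices in $\mathcal L$, not necessarily positive definite, that are negative on every edge. Let $G_C$ be connected and $\Theta\in\mathcal L^-$. We use the following consequences of the Perron–Frobenius theorem (Horn and Johnson, 2013, Chapter 8).

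The least eigenvalue $\lambda_C$ of $\Theta_C$ is simple, and it is the only eigenvalue with a positive eigenvector. This eigenvector $x$, taken of unit length, is the *Perron vector*. Hence
$$\varepsilon\,\{\Theta_C-(\lambda_C-\varepsilon)I\}^{-1}\to xx^{\top}\qquad\text{as }\varepsilon\downarrow0. \tag{1}$$
If $\lambda_C>0$, every entry of $\Theta_C^{-1}$ is positive. Finally, a proper subgraph of a connected graph, loops allowed, has strictly smaller spectral radius.

## 3. Twin Identities

The problem is to decide from the graph when
$$\sigma_{ij\cdot K}\equiv\sigma_{i'j'\cdot K'},$$
and likewise for correlations. The possible obstacles are the following elements.

**Definition 1.** A *defect* is a vertex, or an edge $uv$ with $v\ne u'$, that forms an atomic class. The defects of $G_C$ are the defects of the pdCG that lie in $G_C$.

The twin of an element that is not a defect is present in the graph and has the same colour. Without defects, therefore, every twin identity holds. Some identities persist in their presence.

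**Example 1 (Frets' Heads).** Let $1,2$ be two head measurements on a first son, and $1',2'$ the same measurements on his brother. Consider two models, in which the classes not listed are atomic.

(a) The path $2-1-1'-2'$, with classes $\{2,2'\}$ and $\{12,1'2'\}$.

(b) The cycle $1-2-1'-2'-1$, with classes $\{1,1'\}$, $\{2,2'\}$ and $\{12',1'2\}$.

Neither coloured graph has a non-trivial automorphism, and neither model forces twin variances to agree. Nevertheless $\sigma_{12'}\equiv\sigma_{1'2}$ in both, and $\rho_{12'}\equiv\rho_{1'2}$ in (b).

## 4. Related Works and Application Issues

RCON models are due to Højsgaard and Lauritzen (2008). Linear relations among their covariances appear in the computations of Sturmfels and Uhler (2010).

The closest work is that of Davies and Marigliano (2021) and Göbel and Misra (2025). The former describe all linear relations for several families of graphs with one vertex colour and one edge colour. They also give a small graph with a binomial relation that no automorphism explains, and conjecture that this cannot happen for cycles. The latter prove the conjecture for lengths 3, 5 and 7, and disprove it for all other lengths. Thus the phenomenon in Example 1 is known. Our contribution is its complete classification for paired data, with no restriction on the underlying graph and with arbitrary conditioning.

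For coloured directed acyclic graphs, Boege et al. (2024) give a global Markov property based on the sets that identify a coloured parameter. They also show that colours can destroy faithfulness. For uncoloured graphs, rank constraints were characterized by Sullivant et al. (2010), and Draisma et al. (2013) gave cancellation-free expansions of covariance minors.

Two ideas in our proofs are borrowed. Hidden symmetries of a network are known to constrain its Perron vector (Smith and Webb, 2019). The dimension count in Lemma 11 is modelled on the rank formula for incidence matrices of signed graphs (Zaslavsky, 1982).

The problem matters in practice because variables are commonly standardized before penalized methods are applied, and RCON models are not invariant under rescaling. Roverato and Nguyen (2024) found no twin-pairing class when they applied the method of Ranciati and Roverato (2023) to standardized air quality data, and remarked that this outcome is hard to interpret. Corollary 9 identifies the classes that standardization destroys.

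## 5. A Separation Criterion for Twin Identities

### 5.1 Shields and Squares

Let $G_C$ be connected. A vertex $u\in C$ is *marked* if $u$ or $u'$ is a defect of $G_C$ or an endpoint of one. In the next definition, separation refers to $G_C$.

**Definition 2.**

(i) A set $B\subseteq C$ with $B'\subseteq C\setminus B$ *shields* $A\subseteq C$ if it separates $A$ from $B'$ and from the marked vertices.

(ii) A set $\{a,b\}$ is a *square* if $a,b,a',b'$ are distinct vertices of $C$, every defect of $G_C$ is one of the edges $ab$ and $a'b'$, the set $\{a,a'\}$ separates $b$ from $b'$, and $\{b,b'\}$ separates $a$ from $a'$.

### 5.2 Covariances and Correlations

Fix $K\subseteq V$ and $i,j\notin K$, possibly equal. Let $C$ be the component of $i$ in $G-K$, and let $C^*$ be the component of $i'$ in $G-K'$.

**Theorem 3.** *The identity $\sigma_{ij\cdot K}\equiv\sigma_{i'j'\cdot K'}$ holds if and only if at least one of the following does:*

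- *(M1) $j\notin C$ and $j'\notin C^*$;*
- *(M2) neither $G_C$ nor $G_{C^*}$ has a defect;*
- *(M3) $C=C^*$, this set contains $j$ and $j'$, and $\{i,j'\}$ is shielded either by a single vertex or by a square.*

*For a variance, that is for $i=j$, only (M2) can occur.*

*Proof.* Given in Appendices A.1–A.3. ∎

**Theorem 4.** *Let $i\neq j$. Then $\rho_{ij\cdot K}\equiv\rho_{i'j'\cdot K'}$ if and only if (M1), (M2) or the following condition holds:*

- *(M4) $C=C^*$, this set contains $j$ and $j'$, and either $j=i'$ or $\{i,j'\}$ is a square.*

*Proof.* Given in Appendices A.1 and A.4. ∎

When a defect is present there are at most two candidate squares, so both criteria can be checked with $O(|V|)$ graph searches. By analyticity, an identity that the criteria reject fails for almost every distribution in the model.

**Example 2 (Frets' Heads continued).** The set $\{1,2\}$ is shielded by the vertex $1$ in (a), and is a square in (b). Extend (b) by a third measurement, with classes $\{3,3'\}$, $\{13,1'3'\}$ and $\{23,2'3'\}$. The square shields $\{1,2,3\}$, so the whole matrix of covariances between the brothers is symmetric. Adding the edge $33'$ destroys these three identities. The identity for $12'$ then returns with $K=\{3,3'\}$, but not with $K=\{3\}$.

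### 5.3 Conditional Distributions and Linear Relations

For entire distributions the exceptions disappear.

**Corollary 5.** *Let $A$ and $K$ be disjoint. The law of $Y_A$ given $Y_K$ equals that of $Y_{A'}$ given $Y_{K'}$ throughout the model if and only if no defect contains a vertex that is reachable from $A$ in $G-K$ or from $A'$ in $G-K'$.*

Twin identities also account for all linear structure in $\Sigma$, other than its zeros.

**Corollary 6.** *The linear forms in $\Sigma$ that vanish on a pdRCON model are spanned by the entries $\sigma_{ij}$ with $i$ and $j$ in different components of $G$, and the differences $\sigma_{ij}-\sigma_{i'j'}$ given by Theorem 3 with $K=\emptyset$.*

*Proofs.* Given in Appendix A.5. ∎

For general colourings, relations with three or four terms can be needed (Davies and Marigliano, 2021).

## 6. Rank Constraints

In an uncoloured GGM, the largest rank of $\Sigma_{A,B}$ is the least size of a set separating $A$ from $B$ (Sullivant et al., 2010). Colour classes of size two can lower this rank. For the cycle $1-2-3-4-1$ with classes $\{1,3\}$, $\{12,23\}$ and $\{14,34\}$, the two rows of $\Sigma_{\{1,3\},\{2,4\}}$ coincide. Twin-pairing classes never have this effect.

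**Theorem 7.** *For every pdCG and all $A,B\subseteq V$, the largest rank of $\Sigma_{A,B}$ over the model is the least size of a set separating $A$ from $B$ in $G$.*

*Proof.* Given in Appendix A.6. ∎

## 7. Applications

### 7.1 Marginalization

Suppose that only a set $M=M'$ of twin pairs is analysed, as when some brain regions are selected from a larger atlas. Let $\theta^M_{ij}$ be the entries of $\Sigma_M^{-1}$.

**Corollary 8.** *Let $i,j\in M$ with $j\ne i'$. Then $\theta^M_{ij}\equiv\theta^M_{i'j'}$ if and only if $\theta_{ij}\equiv\theta_{i'j'}$ and, for all $u,v\notin M$, one of the following holds:*

*(i) both $\theta_{iu}\sigma_{uv\cdot M}\theta_{vj}$ and $\theta_{i'u'}\sigma_{u'v'\cdot M}\theta_{v'j'}$ vanish identically;*

*(ii) $iu$ and $jv$ are edges in twin-pairing classes, and $\sigma_{uv\cdot M}\equiv\sigma_{u'v'\cdot M}$.*

Condition (i) is decided by adjacency and separation, and (ii) by Theorem 3.

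### 7.2 Standardization

A twin-pairing class *survives standardization* if its equality holds in the inverse correlation matrix throughout the model.

**Corollary 9.** *Let $G$ be connected. If there is no defect, every twin-pairing class survives standardization. If there is a defect, no twin-pairing vertex class survives, and a twin-pairing edge class $\{ij,i'j'\}$ survives if and only if $\{i,j'\}$ is a square. In that case at most one class survives.*

*Proofs of Corollaries 8 and 9.* Given in Appendix A.7. ∎

Thus a network that is symmetric except for one pair of diagonal concentrations has, generically, no exact twin-pairing class after standardization.

## 8. Conclusions

The equalities that a pdRCON model implies between twin covariances and twin correlations can be read from its graph, for every conditioning set. A reachable defect destroys them, apart from the cases created by a shielding vertex or a square.

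These results concern exact equalities and do not measure the size of a departure from symmetry. We have not classified twin identities between minors of higher order, or between concentrations in margins that split twin pairs.

## Appendix A. Proofs

In A.1–A.4 we abbreviate $\sigma_{uv\cdot K}$ to $\sigma_{uv}$ whenever $C=C^*$. In that case $C$ avoids both $K$ and $K'$, so $C'$ avoids $K$. Put $P=C\cap C'$. Since $C$ is a component of $G-K$,
$$\text{if }uv\text{ is a non-defect edge of }G_C\text{ and }u\in P,\text{ then }v\in P. \tag{2}$$

### A.1 Sufficiency in Theorems 3 and 4

Under (M1) both sides vanish. Under (M2), the set $C'$ is connected and avoids $K'$, so $C'\subseteq C^*$. Symmetrically $(C^*)'\subseteq C$. Hence $\Theta_{C^*}$ is $\Theta_C$ relabelled by $\tau$, and both identities follow.

Assume (M3), with shield $B$. Let $D$ be the union, possibly empty, of the components of $G_{C\setminus B}$ that contain $i$ or $j'$. It contains no marked vertex and avoids $B'$. By (2), $D\subseteq P$, and $\tau$ maps the vertices and edges of $G_C$ at $D$ onto those at $D'$, preserving colours.

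Every neighbour in $C$ of a vertex of $D\cap D'$ lies in $(D\cup B)\cap(D'\cup B')=D\cap D'$. As $G_C$ is connected, $D\cap D'$ is empty. Therefore
$$\{i,j'\}\subseteq D\cup B,\qquad (D\cup B)\cap(D\cup B)'=\emptyset. \tag{3}$$
In particular $i\ne j$, which proves the last assertion of Theorem 3.

The rows of $\Theta_C\Theta_C^{-1}=I$ indexed by $D$ and $D'$ give coefficients $h_{kc}$, for $k\in D\cup B$ and $c\in B$, such that
$$\sigma_{kv}=\sum_{c\in B}h_{kc}\sigma_{cv}\quad(v\in C\setminus D),\qquad \sigma_{k'v}=\sum_{c\in B}h_{kc}\sigma_{c'v}\quad(v\in C\setminus D').$$
They are the entries of $-\Theta_D^{-1}\Theta_{D,B}$ for $k\in D$, and of the identity matrix for $k\in B$. By (3),
$$\sigma_{ij}-\sigma_{i'j'}=\sum_{c,d\in B}h_{ic}h_{j'd}(\sigma_{cd'}-\sigma_{c'd}). \tag{4}$$
Terms with $c=d$ vanish, which settles the case $|B|=1$.

Let $B=\{a,b\}$ be a square. By (2), $C=C'$, and $\Theta_C$ is invariant under $\tau$ except at $ab$ and $a'b'$. The same holds for its Schur complement onto $(a,a',b,b')$. The entries $aa'$ and $bb'$ of this complement vanish, by the two separations. The complement and its inverse are therefore
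$$\begin{pmatrix}\alpha I&X\\X&\beta I\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}\beta U&-XU\\-XU&\alpha U\end{pmatrix},$$
where $X=X^\top$ and $U=(\alpha\beta I-X^2)^{-1}$. It follows that
$$\sigma_{ab'}=\sigma_{a'b},\qquad \sigma_{aa}\sigma_{b'b'}=\sigma_{a'a'}\sigma_{bb}. \tag{5}$$
So (4) vanishes. Equation (5) also gives the sufficiency of (M4), whose case $j=i'$ is trivial. ∎

### A.2 Two Lemmas

**Lemma 10.** *Suppose that $\lambda_C=\lambda_{C^*}$ for all $\Theta\in\mathcal L^-$. If $G_C$ or $G_{C^*}$ has a defect, then $C=C^*$.*

*Proof.* Let $A$ be the adjacency matrix of a union of colour classes, with vertices counted as loops. Since $-A$ is in the closure of $\mathcal L^-$, the matrices $A_C$ and $A_{C^*}$ have the same spectral radius. Taking a single defect shows that $G_C$ and $G_{C^*}$ have the same defects. These therefore avoid $K\cup K'$.

Suppose $C\ne C^*$. One of the two sets contains a path from a defect to a vertex outside the other set, and this path meets $K\triangle K'$. Stop the path at its first vertex in $K\triangle K'$, and discard everything up to its last defect edge. We obtain a defect $d$ of $G_C$ and a path $W$ in $G$ with three properties:

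- it runs from a vertex of $d$ to some $k\in K\triangle K'$;
- it has no defect edge;
- its vertices other than $k$ avoid $K\cup K'$.

Choose such a pair $(d,W)$ with $W$ shortest. Then $W$ meets $d$ only at its start. Moreover, $W$ contains no vertex $v'$ such that $v$ belongs to $d$ or occurs earlier on $W$. Otherwise the twin of the part of $W$ after $v'$ could be attached at $v$, giving a shorter choice. So $H=d\cup W$ is connected and vertex-disjoint from $H'$.

Let $A$ consist of $d$ and the classes of the edges of $W$. It is the adjacency matrix of the disjoint union of $H$ and $W'$. By symmetry, assume $k\in K'\setminus K$. Then $G_C$ contains $H$, whereas $C^*$ misses $k$. Both $H-k$ and $W'$ are isomorphic to proper subgraphs of $H$. Hence $A_{C^*}$ has smaller spectral radius than $A_C$, a contradiction. ∎

**Lemma 11.** *Suppose that $C=C^*$ contains $i,j,i',j'$ and that $G_C$ has a defect. If the Perron vector of $\Theta_C$ gives the same value of $x_ix_j/(x_{i'}x_{j'})$ for all $\Theta\in\mathcal L^-$, then $\{i,j'\}$ is shielded by a vertex or by a square.*

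*Proof.* We determine all linear relations among the logarithms of the ratios $x_u/x_{u'}$.

*Step 1: an equation for the ratios.* Let $\mathbb T$ be the space of real functions $t$ on $C$ with $t_{u'}=-t_u$ on $P$ and $t=0$ off $P$. Give it the inner product $\langle s,t\rangle=\frac12\sum_us_ut_u$, and define $\delta_u\in\mathbb T$ by $\langle\delta_u,t\rangle=t_u$. Then $\delta_u=0$ off $P$ and $\delta_{u'}=-\delta_u$ on $P$. Taking one $\delta_u$ from each twin pair in $P$ gives an orthonormal basis.

Let $w$ assign a positive weight to each edge colour in $G_C$, and a real number $w_u$ to each defect vertex in $C$. Put
$$\Phi(t,w)=\sum_{uv\text{ edge of }G_C}w_{uv}\left(e^{t_v-t_u}\delta_u+e^{t_u-t_v}\delta_v\right)-\sum_{u\text{ defect}}w_u\delta_u .$$
The matrix with entries $\theta_{uv}=-w_{uv}$ and $\theta_{uu}=\sum_vw_{uv}e^{t_v-t_u}$ annihilates the vector $(e^{t_u})$. If $\Phi(t,w)=0$, then $\theta_{uu}=\theta_{u'u'}$ at every non-defect vertex of $P$. The matrix is then $\Theta_C$ for some $\Theta\in\mathcal L^-$, with Perron vector proportional to $(e^{t_u})$. By hypothesis, $t_i-t_{j'}$ is constant on the zero set of $\Phi$.

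This zero set is non-empty. Take $\Theta\in\mathcal L^-$ with $\lambda_C=0$. Multiply row and column $u$ of $\Theta_C$ by $\sqrt{x_ux_{u'}}$ for $u\in P$, and by $x_u$ otherwise. The colour constraints within $C$ are preserved, and the new null vector is $(e^{t_u})$ with $t\in\mathbb T$. The new entries give $w_{uv}=-\theta_{uv}$ and $w_u=\theta_{uu}$.

The derivative $J$ of $\Phi$ in $t$ satisfies, for $u\in P$,
$$\langle\delta_u,Js\rangle=\sum_vw_{uv}e^{t_v-t_u}(s_v-s_u)-\sum_vw_{u'v}e^{t_v-t_{u'}}(s_v-s_{u'}).$$
Suppose $Js=0$ and $s\neq0$. Then $s$ has a positive maximum at some $u\in P$, and its minimum at $u'$. The first sum is non-positive and the second is non-negative, so every neighbour of $u$ also attains the maximum. By connectedness $s$ is constant, contradicting $s_{u'}=-s_u$.

Thus $J$ is invertible, and $\Phi=0$ defines an analytic function $t(w)$ on an open ball. Let
$$N=\{y:\langle y,t(w)\rangle\text{ is constant on the ball}\},\qquad N_0=\{y:\langle y,t(w)\rangle=0\text{ on the ball}\}.$$
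We know that $\delta_i-\delta_{j'}\in N$. Avoiding countably many null sets, fix $w$ so that every integer combination of the $\delta_u$ orthogonal to $t=t(w)$ lies in $N_0$.

*Step 2: an upper bound for $\dim N$.* Differentiating $\Phi(t(w),w)=0$ shows that each partial derivative of $\Phi$ in $w$ lies in $J(N^\perp)$. Hence the space $Z\subseteq\mathbb T$ orthogonal to all these derivatives has $\dim Z\ge\dim N$.

By (2), the derivative for the colour of a non-defect edge $uv$ is a positive multiple of $\sinh(t_v-t_u)(\delta_u-\delta_v)$. So $Z$ is defined by
$$\begin{aligned}z_v&=z_u&&\text{for non-defect edges }uv\text{ with }t_u\ne t_v,\\ z_v&=-e^{2(t_v-t_u)}z_u&&\text{for defect edges }uv,\\ z_u&=0&&\text{for defect vertices }u.\end{aligned}\tag{6}$$

Call the edges occurring in (6) *active*. A *cluster* is a component of the graph on $C$ formed by the active edges and all pairs $uu'$ with $u\in P$. A cluster is *quiet* if it is a twin pair containing no defect and no active edge, and *busy* otherwise. The same words apply to its vertices. Marked vertices are busy.

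The system (6) splits over clusters. On a cluster $S$, a non-zero solution $z^S$ vanishes nowhere and is unique up to scale. Call $S$ *free* if such a solution exists. A free cluster lies in $P$ and has no defect vertex. The number $m$ of free clusters satisfies
$$m=\dim Z\ge\dim N.$$
Define a surjection $\pi:\mathbb T\to\mathbb R^m$ by $\pi(y)=(\langle\operatorname{sign}z^S,y\rangle)_S$.

*Step 3: relations from cycles.* Let $S$ be busy and free, and write $z=z^S$ and $S^+=\{u:z_u>0\}$. Draw two kinds of arcs on $S^+$:

- for an active non-defect edge $uv$ in $S^+$ with $t_u<t_v$, an arc $u\to v$ of value $2w_{uv}z_u\sinh(t_v-t_u)$;
- for a defect edge $uv$ with $u\in S^+$, an arc $u\to v'$ of value $w_{uv}z_ue^{t_v-t_u}$.

There is at least one arc, and all values are positive. By (6), the equation $z_u\langle\delta_u,\Phi\rangle=0$ says that inflow equals outflow at $u$. So every arc lies on a directed cycle. Since $t$ increases along arcs of the first kind, every directed cycle has an arc of the second kind. In particular, $S$ contains a defect edge.

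Now $z$ is constant along arcs of the first kind, and is multiplied by $e^{2(t_v-t_u)}$ along those of the second. Summing over the arcs of the second kind in a directed cycle, we find that the *cycle vector*
$$r=\sum(\delta_u-\delta_v)=\sum(\delta_u+\delta_{v'})$$
is orthogonal to $t$. So $r\in N_0$. Its coordinates in $(\delta_u)_{u\in S^+}$ are non-negative, and at least two are positive, because $v'\neq u$ for a defect. Thus $\pi(r)$ is a positive multiple of the unit vector indexed by $S$.

*Step 4: the bound is attained.* The vectors $\delta_u-\delta_v$, over all edges of $G_C$, span $\mathbb T$, since a constant element of $\mathbb T$ is zero. For an inactive edge this vector lies in $N_0$. An active edge lies in a busy cluster, so the image of its vector under $\pi$ is zero or a multiple of some $\pi(r)$.

Hence $\pi(N_0)=\mathbb R^m$, and $m\le\dim N_0\le\dim N\le m$. It follows that $N=N_0$, that $t_i=t_{j'}$, and that $\pi$ is injective on $N$. We deduce the following.

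> (∗) If $u\ne v$ are busy vertices of $P$ with $t_u=t_v$, then $v\ne u'$, both lie in one free cluster, and every defect in that cluster is $uv$ or $u'v'$.

Indeed, $y=\delta_u-\delta_v$ is a non-zero element of $N$, and $\pi(y)$ vanishes at the quiet clusters. Choose any one cycle vector in each busy free cluster. By injectivity, $y$ is a linear combination of them.

These cycle vectors have disjoint supports of at least two coordinates each, and $y$ has at most two non-zero coordinates. So $y$ is a multiple of a single one, say $r$ in the cluster $S$. This gives $v\ne u'$ and $u,v\in S$. The cycle in $S$ can be chosen through any given defect $kl$. No cancellation occurs in $r$, so $\delta_k-\delta_l=\pm y$. This proves (∗).

*Step 5: the shield.* An edge at a quiet vertex is inactive, so its other end is in $P$ and has the same value of $t$. Let
$$B=\{u\in P: u\text{ is busy and }t_u=t_i\}.$$
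The first busy vertex on any path from $i$ or $j'$ belongs to $B$. Thus $B$ is non-empty and separates $\{i,j'\}$ from all busy vertices, including $B'$ and the marked vertices. If $|B|=1$, we are done.

Otherwise take distinct $a,b\in B$. By (∗) and Step 3, they are not twins, and they lie in a free cluster $S$ whose defects form a non-empty subset of $\{ab,a'b'\}$. By (∗) again, if $u\in S$ and a different busy vertex $v\in P$ have $t_u=t_v$, then $\{u,v\}$ is $\{a,b\}$ or $\{a',b'\}$. In particular $B=\{a,b\}$.

Let $u\in S$ lie on a path, and let $v$ be the next busy vertex on that path. Either $uv$ is an active edge, or $v\in P$ and $t_u=t_v$. In both cases $v\in S$, and $z^S_u=z^S_v$ unless $\{u,v\}$ is $\{a,b\}$ or $\{a',b'\}$.

By connectedness, all busy vertices lie in $S$. So $G_C$ has no defects other than $ab$ and $a'b'$. Since $z^S_a\ne z^S_{a'}$, every path from $a$ to $a'$ meets $\{b,b'\}$. Likewise every path from $b$ to $b'$ meets $\{a,a'\}$. Hence $B$ is a square. ∎

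### A.3 Necessity in Theorem 3

We assume only that $\sigma_{ij\cdot K}\equiv\kappa\,\sigma_{i'j'\cdot K'}$ for a constant $\kappa>0$, and that (M1) and (M2) fail. The positivity in Section 2.3 gives $j\in C$ and $j'\in C^*$.

The identity is rational, so it holds on $\mathcal L$ wherever $\Theta_C$ and $\Theta_{C^*}$ are invertible. For $\Theta\in\mathcal L^-$, evaluate it at $\Theta-(\lambda-\varepsilon)I$, where $\lambda=\min(\lambda_C,\lambda_{C^*})$. If $\lambda_C\neq\lambda_{C^*}$, then by (1) exactly one side diverges as $\varepsilon\downarrow0$. So $\lambda_C=\lambda_{C^*}$, and $C=C^*$ by Lemma 10. Now (1) gives $x_ix_j=\kappa x_{i'}x_{j'}$, and Lemma 11 gives (M3). ∎

### A.4 Necessity in Theorem 4

Suppose the identity holds and (M1) and (M2) fail. Apply the argument of A.3 to the squared identity. If $\lambda_C\ne\lambda_{C^*}$, one side tends to $1$ and the other to a smaller limit. So again $C=C^*$ contains $j$ and $j'$. We may assume $j\ne i'$.

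Fix a positive definite $\Theta\in\mathcal L^-$, and let $\Omega=(\omega_{uv})$ be the Schur complement of $\Theta_C$ onto $Q=\{i,i',j,j'\}$. Add $s$ to $\theta_{ii},\theta_{i'i'}$ and $y$ to $\theta_{jj},\theta_{j'j'}$. This stays within $\mathcal L$ and changes $\Omega$ in the same way. The entries $a_{uv}(s,y)$ of the resulting adjugate satisfy
$$a_{ij}^2\,a_{i'i'}\,a_{j'j'}=a_{i'j'}^2\,a_{ii}\,a_{jj}. \tag{7}$$

As polynomials in $y$, the leading terms of $a_{i'i'}$ and $a_{ii}$ are $(s+\omega_{ii})y^2$ and $(s+\omega_{i'i'})y^2$. Those of $a_{jj}$ and $a_{j'j'}$ coincide. Hence
$$f(s)^2(s+\omega_{ii})=g(s)^2(s+\omega_{i'i'})$$
for non-zero polynomials $f$ and $g$. The root $-\omega_{ii}$ has odd multiplicity on the left, so $\omega_{ii}=\omega_{i'i'}$. Similarly $\omega_{jj}=\omega_{j'j'}$. The coefficient of $s^5y^5$ in (7) gives $\omega_{ij}^2=\omega_{i'j'}^2$.

Thus $\det\Omega_{\{i,j\}}=\det\Omega_{\{i',j'\}}$. By Jacobi's identity for complementary minors,
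$$\sigma_{ii}\sigma_{jj}-\sigma_{ij}^2=\sigma_{i'i'}\sigma_{j'j'}-\sigma_{i'j'}^2.$$
The two correlations are equal and lie in $(0,1)$, so $\sigma_{ij}=\sigma_{i'j'}$. All these equalities hold on an open set, hence identically. Theorem 3 now provides a shield $B$ of $\{i,j'\}$.

With $H=K\cup(Q\setminus\{i\})$, the identity $\omega_{ii}\equiv\omega_{i'i'}$ says that $\sigma_{ii\cdot H}\equiv\sigma_{i'i'\cdot H'}$. The same applies to $j$. By the variance case of Theorem 3, for each $q\in Q$ the component of $q$ in $G_C-(Q\setminus\{q\})$ has no defect.

These four components cover every vertex of $G_C$ and every edge not contained in $Q$. So every defect is an edge joining $\{i,i'\}$ to $\{j,j'\}$, and both $i$ and $j'$ are marked. A marked vertex that is shielded by $B$ belongs to $B$. Hence $B=\{i,j'\}$, and it is a square. ∎

### A.5 Proofs of Corollaries 5 and 6

For Corollary 5, let $U$ be the set of vertices reachable from $A$ in $G-K$. The law of $Y_A$ given $Y_K$ is determined by $\Theta_U$ and $\Theta_{U,K}$. Under the stated condition, $U'$ is the set reachable from $A'$ in $G-K'$, and the two blocks equal their twins.

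Conversely, equality of conditional variances gives (M2) for each $i\in A$. Equality of the regression coefficients on $k\in K$ then reads
$$\sum_{v\in C}\sigma_{iv\cdot K}(\theta_{vk}-\theta_{v'k'})\equiv0.$$
If $vk$ or $v'k'$ were a defect, its parameter would occur exactly once in this expression, with non-zero coefficient $\pm\sigma_{iv\cdot K}$. This is impossible.

For Corollary 6, consider the group of invertible matrices $\Delta=\operatorname{diag}(d_u)$ with either $d_{u'}=d_u$ for all $u$, or $d_{u'}=-d_u$ for all $u$. The map $\Sigma\mapsto\Delta\Sigma\Delta$ preserves the model and multiplies $\sigma_{ij}$ by the character $d_id_j$. Only $\sigma_{ij}$ and $\sigma_{i'j'}$ have this character.

Distinct characters are linearly independent, so the relations are spanned by those involving only $\sigma_{ij}$ and $\sigma_{i'j'}$. By Section 2.3, an entry vanishes identically exactly when its indices are in different components. Any remaining relation has the form $\sigma_{ij}\equiv\kappa\sigma_{i'j'}$, with both sides non-zero and $\kappa>0$. Then A.3 gives (M2) or (M3), and A.1 gives $\kappa=1$. ∎

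### A.6 Proof of Theorem 7

The upper bound holds in the larger uncoloured model. For the lower bound, by Menger's theorem, it suffices to prove $\det\Sigma_{A,B}\not\equiv0$ when $|A|=|B|$ and there are $|A|$ disjoint paths from $A$ to $B$. By Jacobi's identity, we may consider $\det\Theta_{V\setminus B,V\setminus A}$ instead.

Its terms correspond to the bijections $f:V\setminus B\to V\setminus A$ that send each vertex to itself or to a neighbour. The disjoint paths provide at least one such bijection. For any $f$, the arcs $u\to f(u)$ with $f(u)\ne u$ form disjoint directed paths from $A\setminus B$ to $B\setminus A$, together with directed cycles.

Give the edge colours positive lengths $\ell$ that are linearly independent over $\mathbb Q$. Set $\theta_{uu}=1$, and $\theta_{uv}=\varepsilon^{\ell(uv)}$ on edges, with $\varepsilon$ small. It is enough to show that any two bijections $f,g$ of least total length have the same sign. They have no directed cycles, and they use each colour equally often.

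No edge is used by $f$ and $g$ in opposite directions. Otherwise, replace $u\to v$ and $v\to u$ by $u\to u$ and $v\to v$ in their union. The result is a 2-regular bipartite multigraph between rows and columns. It splits into two bijections of smaller combined length, a contradiction.

Let $F$ consist of the arcs of $f$ that are not in $g$, and let $\tilde F$ consist of the arcs of $g$ that are not in $f$. As sets of undirected edges they are disjoint and have the same colours. Hence $\tilde F=F'$.

Each is a disjoint union of directed paths, and out-degree minus in-degree agrees in the two at every vertex. So they have the same set $S$ of initial vertices and the same set $T$ of final vertices. Their paths define bijections $\mu,\nu:S\to T$.

Replacing a path of $h$ arcs by one arc, and fixing its inner vertices, multiplies the sign of a bijection by $(-1)^{h-1}$. Do this to all paths of $F$ in $f$, and of $\tilde F$ in $g$. The resulting bijections differ only on $S$. Since $|F|=|\tilde F|$, the relative sign of $f$ and $g$ is the sign of $\nu^{-1}\mu$.

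Regard $\mu$ and $\nu$ as perfect matchings of $S\cup T$. They are exchanged by $\tau$. Their union consists of alternating polygons, and a polygon with $2h$ vertices corresponds to an $h$-cycle of $\nu^{-1}\mu$. Two polygons exchanged by $\tau$ together contribute an even permutation.

On a polygon with $h\geq2$ that is mapped to itself, $\tau$ fixes no vertex and exchanges the two kinds of sides. It is therefore not a reflection. So it is the half turn, and $h$ is odd. Thus $\nu^{-1}\mu$ is even. ∎

### A.7 Proofs of Corollaries 8 and 9

For Corollary 8, write
$$\theta^M_{ij}=\theta_{ij}-\sum_{u,v\notin M}\theta_{iu}\sigma_{uv\cdot M}\theta_{vj},$$
and subtract the twin formula. The conditional covariances involve only colours inside $V\setminus M$. View the difference as a polynomial in the parameters of the edges between $M$ and its complement.

Its constant term is $\theta_{ij}-\theta_{i'j'}$. Different pairs $(u,v)$, unordered if $i=j$, contribute different monomials, so each pair must contribute zero. If the two products in (i) are not both zero, this requires their monomials and their coefficients to agree, which is (ii). The converse is immediate.

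For Corollary 9, the inverse correlation matrix has entries $\theta_{ij}\sqrt{\sigma_{ii}\sigma_{jj}}$. The statements on graphs without defects and on vertex classes follow from the variance case of Theorem 3.

An edge class $\{ij,i'j'\}$ survives exactly when $\sigma_{ii}\sigma_{jj}\equiv\sigma_{i'i'}\sigma_{j'j'}$. By (5), this holds if $\{i,j'\}$ is a square. Conversely, by (1) it implies $x_ix_j=x_{i'}x_{j'}$, so Lemma 11 gives a shield $B$.

In the notation of (3), all neighbours of $D$ lie in $D\cup B$. The edges $ij$ and $j'i'$ leave this set, so $i,j'\in B$. Hence $\{i,j'\}$ is a square. The defects determine a square up to twinning, and so determine the class. ∎
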